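# The limits of divide-and-conquer: Multi-pair bidirectional relay networks with parallel subchannels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single linear shift deterministic channel, the multi-pair bidirectional relay network is known to meet its cut-set bound when the signal levels are divided among the pairs. The extension to $K$ parallel subchannels is examined here. For $K=2$, divide-and-conquer relaying is shown to achieve the capacity region for all gains and any number of pairs, provided that the users do not adapt their inputs to their observations. The cut-set bound is no longer tight: its worst-case ratio to capacity is exactly the golden ratio, with or without adaptation. For $K=3$, divide-and-conquer can be suboptimal. For $K=4$, every unicast index coding problem is embedded in the network. Hence binary linear codes are insufficient, and no algorithm can describe all of these capacity regions by rational linear inequalities. For Gaussian networks, the two-subchannel capacity region with non-adaptive users is found to within a gap that depends only on the number of pairs. The golden-ratio loss and the embedding of index coding persist at high SNR.

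## I. Introduction

Two-way communication goes back to Shannon [2]. When the two terminals communicate through a relay, the relay can serve both at once by forwarding a sum of their messages. For one pair of users on a Gaussian channel, this idea determines the capacity to within half a bit [3].

Sezgin, Avestimehr, Khajehnejad and Hassibi [1] let several pairs share the relay. In the deterministic model of [4], they proved that the cut-set bound is tight for any number of pairs. Their divide-and-conquer strategy gives each signal level to one pair. They also approached the cut-set bound of the two-pair Gaussian network to within 3 bits per user. Yuan, Xin, Liew and Li [5] later approximated the two-pair capacity to within half a bit.

### A. System under investigation

These results concern a flat channel. We consider the same network on $K$ parallel subchannels, as in a multicarrier system. For a single pair, He et al. [6] showed that decode-and-forward relaying benefits from coding across subcarriers. Our downlink is a product of degraded broadcast channels. For two components, the capacity region with private messages and one message common to all receivers was found by El Gamal [7] for two receivers, and by Gohary and Davidson [8] for three Gaussian receivers. Here the number of receivers is arbitrary, and each pair has its own shared traffic and side information.

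### B. Main contributions

We obtain the following results for the deterministic network.

1. With two subchannels and non-adaptive users, divide-and-conquer is optimal (Theorem 1). The downlink part of the converse also covers adaptive users. With three subchannels, optimality fails.
2. With two subchannels, the worst-case ratio of the cut-set bound to capacity is $\varphi=(1+\sqrt5)/2$ (Theorem 2).
3. With four subchannels, the capacity region can encode the broadcast rate of any unicast index coding problem (Theorem 3).

Theorem 4 gives the Gaussian counterparts.

The prices used in our converse are in the spirit of Tse's treatment of parallel broadcast channels [9]. Connections between index coding and wireless networks are discussed in [11], and noncomputable capacities are known for Gaussian networks with many relays [14]. The point of Theorem 3 is that one relay and four subchannels suffice. The construction uses auxiliary messages as pads, a device of Dougherty and Zeger [12]. It was also suggested by the contrast between three and four flags of subspaces in the work of Billey and Vakil [13].

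Section II treats two and three subchannels, Section III treats four, and Section IV passes to the Gaussian model. The technical lemmas are proved in the appendices.

## II. Multi-pair bidirectional deterministic relay network with parallel subchannels

### A. System model

There are $M$ pairs $(A_i,B_i)$, one full-duplex relay, and no direct links. We write $u\in i$ if user $u$ belongs to pair $i$, and $\bar u$ for the partner of $u$. User $u$ has uplink gains $\mathbf n_u\in\mathbb Z_+^K$ and downlink gains $\mathbf m_u\in\mathbb Z_+^K$. The network is *reciprocal* if $\mathbf n_u=\mathbf m_u$ for all $u$.

Each subchannel follows the linear shift model [4]. Denote level $p\ge1$ of subchannel $k$ at the relay by $\ell=(k,p)$. We count from the least significant level in the uplink and from the most significant level in the downlink. For $\mathbf c\in\mathbb Z_+^K$, put
$$[\mathbf c]=\{(k,p):p\le c_k\},\qquad |\mathbf c|=\sum_kc_k .$$
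In each channel use, user $u$ sends one bit on every uplink level in $[\mathbf n_u]$, and the relay receives the modulo-two sum on each level. User $u$ hears the downlink levels in $[\mathbf m_u]$.

In a code of length $n$, the messages $W_u$ are independent uniform strings of $\lfloor nR_u\rfloor$ bits. The relay's input may depend on all its past observations. User $u$ decodes $W_{\bar u}$ from its observations and $W_u$. Users are *restricted* if their inputs depend only on their messages, and *adaptive* if the inputs may also depend on past observations. The capacity region is the closure of the set of rates achievable with vanishing error probability.

For a set $S$ of pairs, $W_S$ denotes all their messages. We write $V_{k,p}$ for everything the relay sends on the first $p$ levels of subchannel $k$, and $V_{\mathbf c}=(V_{k,c_k})_k$. Logarithms have base two.

### B. Cut-set upper-bound and a motivating example

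A *hop* is a list of gains and demands $(\mathbf g_u,d_u)$. The uplink is the hop $(\mathbf n_u,R_u)$, and the downlink is the hop $(\mathbf m_u,R_{\bar u})$. The cut-set region $\overline{\mathcal C}$ consists of the rates for which both hops satisfy
$$\sum_{i=1}^M\max\{d_u:u\in i,\ \mathbf g_u\le\mathbf c\}\le|\mathbf c|\qquad\text{for all }\mathbf c, \tag{1}$$
where an empty maximum is zero. For $K=1$ this is the capacity region [1].

Now take the reciprocal two-subchannel network in which $A_1$ has gains $(1,0)$, $B_1$ has gains $(0,1)$, and both users of pair 2 have gains $(1,1)$. The cut-set bound allows rate 1 for every user. However, up to terms $o(n)$, Fano's inequality gives
$$nR_{B_1}\le n-H(V_{1,1}|W_{\{1\}}),\qquad nR_{A_1}\le n-H(V_{2,1}|W_{\{1\}}),$$
$$nR_{A_2}\le H(V_{1,1},V_{2,1}|W_{\{1\}}).$$
Adding these shows that the symmetric rate is at most $2/3$. We next find all bounds of this kind.

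### C. Capacity region

Call a hop *divisible* if there are shares $x_{i\ell}\ge0$ such that
$$\sum_i x_{i\ell}\le1\quad\text{for all }\ell,\qquad d_u\le\sum_{\ell\in[\mathbf g_u]}x_{i\ell}\quad\text{for all } i \text{ and } u\in i.$$
The divide-and-conquer region $\mathcal R_{\rm dc}$ is the set of nonnegative rate tuples for which both hops are divisible.

Given weights $\mu_u\ge0$, define the *price* of a level by
$$w_\ell=\max_i\sum_{u\in i:\ \ell\in[\mathbf g_u]}\mu_u .$$
The divisible demands form a downward closed rational polyhedron. A weighted sum of demands is maximized by giving each level to a pair that attains its price. Thus a hop is divisible if and only if
$$\sum_u\mu_ud_u\le\sum_\ell w_\ell\qquad\text{for all }\mu\ge0, \tag{2}$$
and it suffices to check integer weights.

**Theorem 1.** Let $K=2$. With restricted users, the capacity region is $\mathcal R_{\rm dc}$. With adaptive users, the downlink is divisible for every tuple in the capacity region.

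In particular, $\mathcal R_{\rm dc}$ is also the adaptive capacity region whenever $\mathbf n_u\ge\mathbf m_{\bar u}$ for all $u$, since the downlink shares can then be used in the uplink.

The converse rests on the following lemma.

**Lemma 1.** Let $K=2$, let $\eta\ge0$, and let $(\mathbf g_u,d_u)$ be a hop with real demands. Suppose that for each set $S$ of pairs there is a function $f_S:\mathbb Z_+^2\to\mathbb R_+$ such that:

- (P1) $f_\emptyset(\mathbf c)\le|\mathbf c|+\eta$.
- (P2) $f_S(\mathbf c)+f_S(\mathbf c')\ge f_S(\mathbf c\vee\mathbf c')+f_S(\mathbf c\wedge\mathbf c')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.
- (P3) For $i\notin S$, the difference $f_S(\mathbf c)-f_{S\cup\{i\}}(\mathbf c)$ is nonnegative. It is at least $d_u$ whenever $u\in i$ and $\mathbf g_u\le\mathbf c$.

Then the hop $(\mathbf g_u,d_u-\eta)$ is divisible.

*Proof.* See Appendix A. ∎

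*Proof of Theorem 1.* For achievability, it suffices to consider rational rates and shares. Take $Q$ channel uses so that all of them become integers when multiplied by $Q$. Call one level at one time a *slot*, and distribute the slots according to the shares.

Consider a pair $(A,B)$ with $R_A\ge R_B$. Within its uplink portion, choose $QR_A$ slots reached by $A$ and $QR_B$ slots reached by $B$. Number both lists so that the common slots come first, in the same order. Each user sends its $j$th bit in its $j$th slot. For $j\le QR_B$, the relay obtains $s_j=a_j\oplus b_j$, either directly or by adding two slots. For larger $j$ it obtains $s_j=a_j$.

In the downlink, choose $QR_A$ slots heard by $B$ and $QR_B$ slots heard by $A$, numbered in the same way. During the next block, the relay sends $s_j$ in every slot numbered $j$. Both users can then decode.

For the converse, take codes with vanishing error. In the downlink, put
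$$f_S(\mathbf c)=\tfrac1nH(V_{\mathbf c}|W_S).$$
Properties (P1), with $\eta=0$, and (P2) are immediate. The difference in (P3) is $\frac1nI(W_{\{i\}};V_{\mathbf c}|W_S)$. If $u\in i$ and $\mathbf m_u\le\mathbf c$, it is at least
$$\tfrac1nI(W_{\bar u};V_{\mathbf c}|W_u,W_S)\ge R_{\bar u}-o(1).$$
This argument allows adaptive users.

In the uplink, let $Y_{\mathbf c}$ be the relay's observations on $[\mathbf c]$, and let $Y'_{\mathbf c}$ be its remaining observations. With $S^c$ denoting the complement of $S$, put
$$f_S(\mathbf c)=|\mathbf c|-\tfrac1nH(Y_{\mathbf c}|Y'_{\mathbf c},W_{S^c}).$$
Then $0\le f_S(\mathbf c)\le|\mathbf c|$. Up to a constant independent of $\mathbf c$, this function equals $|\mathbf c|+\frac1nH(Y'_{\mathbf c}|W_{S^c})$, so (P2) holds. For $T=(S\cup\{i\})^c$ and $u\in i$, the difference in (P3) is
$$\tfrac1nI(W_{\{i\}};Y_{\mathbf c}|Y'_{\mathbf c},W_T)\ge\tfrac1nI(W_u;Y_{\mathbf c}|Y'_{\mathbf c},W_T,W_{\bar u}).$$
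If the users are restricted and $\mathbf n_u\le\mathbf c$, the conditioning variables on the right are jointly independent of $W_u$. Moreover, $W_u$ can be decoded from $(Y_{\mathbf c},Y'_{\mathbf c},W_{\bar u})$. The right side is therefore at least $R_u-o(1)$.

Apply Lemma 1 to each hop and let $n\to\infty$. ∎

### D. Gap to the cut-set upper-bound

We first record a property of the prices for $K=2$. Fix weights $\mu$. For real $s>0$, let $p_s$ and $q_s$ count the levels of price at least $s$ on subchannels 1 and 2, and set $\mathbf c(s,t)=(p_s,q_t)$. Prices are nonincreasing along each subchannel. The last level that user $u$ reaches on a subchannel has price at least $\mu_u$. It has price at least $\mu_u+\mu_{\bar u}$ if $\bar u$ also reaches it.

Name the users of a pair $u,v$ so that $g_{u,1}\le g_{v,1}$, and put $\lambda=\mu_u+\mu_v$. Call the pair *nested* if $g_{u,2}\le g_{v,2}$, and *crossing* otherwise. For a nested pair,
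$$\mathbf g_u\le\mathbf c(s,t)\ \text{ if } s,t\le\lambda,\qquad \mathbf g_v\le\mathbf c(s,t)\ \text{ if } s,t\le\mu_v. \tag{3}$$
For a crossing pair,
$$\mathbf g_u\le\mathbf c(s,t)\ \text{ if } s\le\lambda,\ t\le\mu_u,\qquad \mathbf g_v\le\mathbf c(s,t)\ \text{ if } s\le\mu_v,\ t\le\lambda. \tag{4}$$

**Theorem 2.** Let $K=2$.

(a) If $\mathbf R\in\overline{\mathcal C}$, then $\mathbf R/\varphi\in\mathcal R_{\rm dc}$.

(b) For each $J\ge1$, there is a reciprocal network with $2J$ pairs whose cut-set bound allows rate 1 for every user, but whose symmetric capacity, even with adaptive users, is at most
$$\frac1{\varphi(1-\varphi^{-J})}.$$

*Proof.* (a) Fix a hop and weights $\mu$. Apply (1) along the two rays $\mathbf c(\varphi s,s)$ and $\mathbf c(s,\varphi s)$, integrate over $s>0$, and add. The right side is
$$(1+\varphi^{-1})\int_0^\infty(p_s+q_s)\,ds=\varphi\sum_\ell w_\ell .$$
By (2), it suffices to show that each pair contributes at least $\mu_ud_u+\mu_vd_v$ to the left side.

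For a nested pair, use (3) on both rays. Count $v$ for $s\le\mu_v/\varphi$, and count $u$ for $\mu_v/\varphi<s\le\lambda/\varphi$. This gives $2/\varphi>1$ times the required amount.

For a crossing pair, use (4). If both weights are at most $\lambda/\varphi$, count $u$ on the first ray for $s\le\mu_u$, and $v$ on the second ray for $s\le\mu_v$.

Otherwise, by symmetry, assume $\mu_u>\lambda/\varphi$. Then $\mu_v<\lambda/\varphi^2<\mu_u/\varphi$. On the first ray, count $u$ for $s\le\lambda/\varphi$. On the second, count $v$ for $s\le\mu_v$ and $u$ for $\mu_v<s\le\lambda/\varphi^2$. The total length assigned to $u$ is
$$\lambda(\varphi^{-1}+\varphi^{-2})-\mu_v=\mu_u .$$

(b) For each $j=0,\dots,J-1$, take one pair with gains $(j,j+1)$ and $(j+2,j)$, and a mirror pair with gains $(j+1,j)$ and $(j,j+2)$.

To check (1) for unit rates, let $\mathbf c=(x,y)$, where by symmetry $x\ge y$. Pairs with $j>y$ contribute nothing. Those with $j<y$ contribute at most $2y$. Of the two pairs with $j=y$, one contributes only if $x\ge y+1$, and the other only if $x\ge y+2$. The total is at most $x+y$.

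In each pair of index $j$, give the first listed user weight $\varphi^{-j-1}$ and the second weight $\varphi^{-j-2}$. These sum to $\varphi^{-j}$. A level $(k,p)$ reached by both users has $p\le j$. One reached by the first user has $p\le j+1$, and one reached by the second has $p\le j+2$. Hence $w_{(k,p)}\le\varphi^{-p}$. By Theorem 1 and (2), a symmetric rate $r$ satisfies
$$2r\sum_{j=0}^{J-1}\varphi^{-j}\le2\sum_{p\ge1}\varphi^{-p},$$
which is the stated bound. ∎

### E. Remark

Theorem 1 fails for $K=3$. Take the reciprocal network with gains
$$A_1:(1,0,0),\quad B_1:(0,1,1),\quad A_2:(0,1,0),\quad B_2:(1,0,1).$$
With unit weights, (2) limits the symmetric divide-and-conquer rate to $3/4$.

Instead, let each user repeat one bit on all its levels. The relay receives $(a_1\oplus b_2,\ a_2\oplus b_1,\ b_1\oplus b_2)$. It computes $s_i=a_i\oplus b_i$ and sends $(s_1,s_2,s_1\oplus s_2)$. Every user achieves rate 1.

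## III. Deterministic relay network with four subchannels

Let $G$ be a loopless directed graph on vertices $1,\dots,N$, and let $\Gamma(v)$ be the set of in-neighbors of $v$. In unicast index coding, a sender holds $N$ messages of $t$ bits each. Receiver $v$ knows the messages in $\Gamma(v)$ and must recover message $v$, without error, from a common broadcast. The *broadcast rate* $\beta(G)$ is the infimum, over $t$ and all codes, of the broadcast length divided by $t$ [10]. Let $\beta_2(G)$ be this infimum over $\mathbb F_2$-linear codes. Both numbers are at most $N$.

**Theorem 3.** From $G$ one can construct, in polynomial time, a four-subchannel network $\mathcal N_G$ and a segment of rate tuples $\mathbf R(\theta)$, $0\le\theta\le N$, affine in $\theta$ with integer coefficients. For both restricted and adaptive users:

(a) $\mathbf R(\theta)$ lies in the capacity region if and only if $\theta\ge\beta(G)$.

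(b) $\mathbf R(\theta)$ can be approached by $\mathbb F_2$-linear codes if and only if $\theta\ge\beta_2(G)$.

**Corollary 1.** For $K=4$, binary linear codes do not always achieve the capacity region. Moreover, no algorithm takes an arbitrary such network and outputs a finite system of rational linear inequalities describing its capacity region, even if auxiliary variables are allowed.

*Proof.* Bukh and Cox [15] give graphs whose fractional Haemers bound, which is the vector linear broadcast rate, is strictly smaller over $\mathbb F_3$ than over $\mathbb F_2$. For these graphs $\beta<\beta_2$.

By [16, Theorem 9], it is undecidable whether $\beta(G)<b$ for a given $G$ and integer $b$. A description by linear inequalities would let us compute $\beta(G)$ by linear programming on the segment. ∎

We now prove Theorem 3.

### A. Construction of the network

Call the vertices and arcs of $G$ *items*. List them as follows: the arcs entering vertex 1, then vertex 1, the arcs entering vertex 2, then vertex 2, and so on. The *label* $\tau(s)$ of an item is the vertex itself, or the tail of the arc. Each item $s$ gives two *atoms*, $s$ and $s'$, both with label $\tau(s)$. Let $L$ be the number of atoms.

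Define three orders on the atoms.

1. First come the unprimed atoms by increasing label, with each vertex before the arcs having its label. The primed atoms follow in reverse list order.
2. First come the primed atoms by decreasing label, again with each vertex before the arcs having its label. The unprimed atoms follow in reverse list order.
3. The atoms appear in list order, with $s$ immediately before $s'$.

Let $\pi_k(a)$ be the position of atom $a$ in order $k$. For $\mathbf c\in\{0,\dots,L\}^3$, put
$$T(\mathbf c)=\{a:\pi_k(a)\le c_k\text{ for }k=1,2,3\}.$$
Also put $L_1=L-N$, $L_2=L$ and $L_3=L+N$.

There is a pair $(A_{k,a},B_{k,a})$ for each $k\in\{1,2,3\}$ and each atom $a$. User $A_{k,a}$ hears only the first $\pi_k(a)$ levels of subchannel $k$. For the pairs in the following table, $B_{k,a}$ has downlink gains $(\mathbf c-\mathbf e_k,L_j)$, where $\mathbf e_k$ is the $k$th unit vector. The item $s_v$ is the first arc entering $v$, or $v$ itself if there is none.

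| Row | $(k,a)$ | $\mathbf c$ | $j$ | $T(\mathbf c)$ |
|---|---|---|---|---|
| 1 | $(1,e)$, $e$ an arc | $(\pi_1(e),L,L)$ | 1 | the atoms up to $e$ in order 1 |
| 2 | $(2,e')$, $e$ an arc | $(L,\pi_2(e'),L)$ | 1 | the atoms up to $e'$ in order 2 |
| 3 | $(1,s')$, $s$ an item | $(\pi_1(s'),\pi_2(s),\pi_3(s'))$ | 1 | $s$ and $s'$ |
| 4 | $(2,v)$, $v$ a vertex | $(\pi_1(s_v'),\pi_2(v),\pi_3(v))$ | 2 | $v$, and $e'$ for each arc $e$ entering $v$ |

The last column follows directly from the orders. In every row, $c_k=\pi_k(a)$ and $a\in T(\mathbf c)$.

Every remaining user $B_{k,a}$ hears nothing on subchannel $k$, hears $\pi_{k'}(a)$ levels on each of the two subchannels $k'\in\{1,2,3\}\setminus\{k\}$, and hears $L_3$ levels on subchannel 4.

Finally, add two *filler* pairs with one-way traffic. Their receivers have downlink gains $(0,0,0,L_2)$ and $(0,0,0,L_3)$, and their senders hear nothing. All uplink gains are $6L+N$.

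In $\mathbf R(\theta)$, the filler senders have rates $N-\theta$ and $\theta$, respectively. Their partners have rate 0, and all other users have rate 1.

### B. Encoding at the relay

The total rate is $6L+N$, so the relay obtains all messages by time division. It sends
$$X_{k,a}=W_{A_{k,a}}\oplus W_{B_{k,a}}$$
on level $(k,\pi_k(a))$, and computes $\gamma_a=X_{1,a}\oplus X_{2,a}\oplus X_{3,a}$. On the first $L_1$ levels of subchannel 4, it sends $\gamma_a\oplus\gamma_{\tau(a)}$ for every atom other than the unprimed vertices.

Let $\beta(G)<\theta<N$. For suitable arbitrarily large $n$, there is an index code for the $n$-bit messages $\gamma_1,\dots,\gamma_N$ with broadcast length $b=\lceil n\theta\rceil$. Split each fiber of its encoder into as few pieces as possible of size at most $2^{nN-b}$. There are at most $2^{b+1}$ pieces.

The next $N$ levels carry the index of the piece, which determines the codeword, and $nN-b-1$ bits for the first filler. The last $N$ levels carry the position within the piece, and $b$ bits for the second filler. For a linear index code, we instead complete a full-rank encoder to an invertible linear map. For $\theta=N$, we use the identity encoder.

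### C. Decoding at the nodes

The users $A_{k,a}$ and the filler receivers decode directly. User $B_{k,a}$ hears the two summands of $\gamma_a$ other than $X_{k,a}$, so it only needs $\gamma_a$.

A user in the table can compute $\gamma_{a^*}$ for every $a^*\in T(\mathbf c)\setminus\{a\}$. In rows 1–3, this set contains an atom with the same label as $a$, so the first $L_1$ levels reveal $\gamma_a$. In row 4, those levels reveal the messages indexed by $\Gamma(v)$, and the index code then gives $\gamma_v$. The remaining users $B_{k,a}$ hear all of subchannel 4 and learn every $\gamma_a$.

Taking closures proves achievability in both parts of Theorem 3.

### D. Converse

We state the converse in a form that will also cover Gaussian channels. Here $W$ denotes all messages.

**Lemma 2.** Consider a sequence of systems of random variables $(W,V,F)$, with a normalizing parameter $n\to\infty$. Suppose that the $W_u$ are independent uniform strings of $nR_u(\theta)+o(n)$ bits, that the $V_{k,p}$ are discrete, and that $V_{k,p}$ determines $V_{k,p-1}$. Suppose also that, with the gains of $\mathcal N_G$,
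$$I(W;F)=o(n),\qquad H(V_{k,p})\le np+o(n),\qquad H(W_{\bar u}|W_u,V_{\mathbf m_u},F)=o(n).$$
Then $\theta\ge\beta(G)$. If $F$ is constant and $V$ is an $\mathbb F_2$-linear function of $W$, then $\theta\ge\beta_2(G)$.

*Proof.* See Appendix B. ∎

By Fano's inequality, any sequence of reliable codes approaching $\mathbf R(\theta)$ satisfies these hypotheses with constant $F$. This proves Theorem 3. ∎

## IV. Transition to the Gaussian relay network

On subchannel $k$, the received signals are now
$$y_{R,k}=\sum_uh_{u,k}x_{u,k}+z_{R,k},\qquad y_{u,k}=h'_{u,k}x_{R,k}+z_{u,k}.$$
The noises are independent $\mathcal{CN}(0,1)$ variables, and each input has average power at most 1. The *associated deterministic network* has gains
$$n_{u,k}=\lceil\log^+|h_{u,k}|^2\rceil,\qquad m_{u,k}=\lceil\log^+|h'_{u,k}|^2\rceil .$$

Conversely, given a deterministic network $\mathcal N$ and a power of two $P$, let $\mathcal N(P)$ be the Gaussian network with $|h_{u,k}|^2=P^{n_{u,k}}$ and $|h'_{u,k}|^2=P^{m_{u,k}}$. Its *high-SNR region* consists of the limit points of $\mathbf R(P)/\log P$ as $P\to\infty$, where $\mathbf R(P)$ is achievable in $\mathcal N(P)$.

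**Theorem 4.**

(a) For each $M$ there is a constant $\kappa_M$ with the following property. For $K=2$ and restricted users, the Gaussian capacity region and the associated region $\mathcal R_{\rm dc}$ are within $\kappa_M$ bits per user of each other. That is, if $\mathbf R$ lies in either region, then $(\mathbf R-\kappa_M)^+$ lies in the other.

(b) For the networks of Theorem 2(b), the cut-set bound of $\mathcal N(P)$ allows symmetric rate $\log P$. Even with adaptive users, the symmetric capacity is at most
$$\frac{\log P}{\varphi(1-\varphi^{-J})}+O(1).$$

(c) With restricted or adaptive users, $\mathbf R(\theta)$ lies in the high-SNR region of $\mathcal N_G$ if and only if $\theta\ge\beta(G)$.

Part (c) and the proof of Corollary 1 rule out an algorithm that, for every four-subchannel $\mathcal N$, produces a rational polytope whose dilation by $\log P$ approximates the capacity region of $\mathcal N(P)$ to within a bounded gap. The results of [1] provide such a polytope for one subchannel and two pairs.

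Adaptive users can feed their noise back to the relay. The next lemma accounts for this through an auxiliary variable $F$.

**Lemma 3.** There is a constant $\kappa=\kappa(M,K)$ such that the following holds for any sequence of Gaussian codes with fixed rates and vanishing error, adaptive or not. For large $n$, there are a variable $F$ and discrete variables $V_{k,p}$, $p\ge0$, with $V_{k,p}$ determining $V_{k,p-1}$, such that
$$I(W;F)\le\kappa n,\qquad H(V_{k,p})\le n(p+\kappa),\qquad H(W_{\bar u}|W_u,V_{\mathbf m_u},F)\le\kappa n .$$

*Proof.* See Appendix C. ∎

For achievability, let $0=\nu_0<\nu_1<\dots<\nu_r$ list zero and the distinct positive deterministic gains on one subchannel of one hop, so that $r\le2M$. *Band* $j$ consists of levels $\nu_{j-1}+1,\dots,\nu_j$.

**Lemma 4.** The Gaussian network with restricted users can operate all bands simultaneously, with vanishing error, at rates $(\nu_j-\nu_{j-1}-\kappa')^+$, where $\kappa'$ depends only on $M$. A downlink band acts as a bit pipe to all users of gain at least $\nu_j$. An uplink band acts as a finite-field adder for those users.

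*Proof.* See Appendix D. ∎

*Proof of Theorem 4.* (a) Time-share each band of Lemma 4, giving each pair its average share of that band. Use the scheme of Theorem 1, with the sums in common uplink slots taken in the field of the band. Each hop has at most $4M$ bands, so each user loses at most $4M\kappa'$ bits.

For the downlink converse, put $f_S(\mathbf c)=\frac1nH(V_{\mathbf c}|W_S,F)$. By Lemma 3, the argument of Theorem 1 applies with $\eta=2\kappa$ and $d_u=R_{\bar u}-2\kappa-o(1)$. This step allows adaptive users.

For the uplink, let $Y_S$ be the relay's received block with only the pairs in $S$ transmitting. Let $G_{\mathbf c}$ be independent white Gaussian noise of variance $2^{c_k}$ on subchannel $k$. Put
$$f_S(\mathbf c)=\tfrac1n\big[h(Y_S+G_{\mathbf c})-h(Y_S)\big]\ge0 .$$
Then (P1) holds with $\eta=2$. Property (P2) is the inequality
$$h(X+G'+G'')-h(X+G'')\le h(X+G')-h(X)$$
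for independent summands, which follows from data processing.

For (P3), let $Y=Y_{S\cup\{i\}}$ and $u\in i$. Since the users are restricted,
$$\begin{aligned}n\big[f_S(\mathbf c)-f_{S\cup\{i\}}(\mathbf c)\big]&=I(W_{\{i\}};Y\,|\,Y+G_{\mathbf c})\\&\ge I(W_u;Y|W_{\bar u})-I(W_u;Y+G_{\mathbf c}|W_{\bar u}).\end{aligned}$$
The first term on the last line is at least $nR_u-o(n)$, because the relay observes $Y$ plus an independent signal. If $\mathbf n_u\le\mathbf c$, the second term is at most $n\sum_k\log(1+|h_{u,k}|^22^{-c_k})\le2n$. Lemma 1 now completes the converse.

(b) With independent Gaussian inputs, every cut of $\mathcal N(P)$ has at least $\log P$ times its deterministic value. The associated deterministic network is $\mathcal N$ with its gains multiplied by $\log P$, which multiplies the sum of prices by $\log P$. Apply the downlink converse from (a) with the weights of Theorem 2(b).

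(c) Use time division in the uplink and the bit pipes of Lemma 4 in the downlink. The scheme of Section III can then be run $\log P-O(1)$ times per channel use.

Conversely, choose a sufficiently long code for each $P$. By Lemma 3, the variables $V_{k,p\log P}$ satisfy Lemma 2 with normalizing parameter $n\log P$. ∎

## V. Conclusion

With restricted users, divide-and-conquer is optimal for all deterministic networks with $K$ subchannels exactly when $K\le2$. The cut-set bound already fails at $K=2$, where its worst-case ratio to capacity is the golden ratio. At $K=4$, a general capacity characterization would also solve index coding.

Two questions remain open. We do not know whether adaptation can enlarge the two-subchannel region when the uplink is a bottleneck. We also do not know whether the three-subchannel region has a computable description.

## Appendix A: Proof of Lemma 1

Fix integer weights $\mu\ge0$. Let $\lambda_i$ be the total weight of pair $i$, and let $\Lambda=\max_i\lambda_i$. With the notation of Section II-D, define
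$$\Psi_j(f)=\sum_{s=1}^jf(\mathbf c(s,j+1-s)),\qquad\Psi_0(f)=0 .$$
All prices are integers between $0$ and $\Lambda$, so (P1) gives
$$\Psi_\Lambda(f_\emptyset)\le\sum_{s=1}^\Lambda(p_s+q_s)+\eta\Lambda\le\sum_\ell w_\ell+\eta\sum_u\mu_u. \tag{5}$$

If $f$ satisfies (P2) and $1\le s<j$, then
$$f(\mathbf c(s,j+1-s))+f(\mathbf c(j,j-s))\ge f(\mathbf c(s,j-s))+f(\mathbf c(j,j+1-s)).$$
Summing over $s$ and cancelling gives
$$\Psi_j(f)\ge\Psi_{j-1}(f)+f(\mathbf c(j,j)). \tag{6}$$

Assign each pair a *stage*: $\lambda_i$ if it is crossing, and $\mu_v$ if it is nested. Let $S_j$ be the set of pairs whose stage exceeds $j$. Thus $S_\Lambda=\emptyset$.

Pass from $S_j$ to $S_{j-1}$ by adding the pairs of stage $j$ one at a time, and apply (P3).

- For a crossing pair, (4) shows that the first $\mu_v$ points occurring in $\Psi_j$ dominate $\mathbf g_v$, and the other $\mu_u$ dominate $\mathbf g_u$. Adding the pair lowers $\Psi_j$ by at least $\mu_ud_u+\mu_vd_v$.
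- For a nested pair, (3) shows that all $j=\mu_v$ points dominate $\mathbf g_v$. Adding the pair lowers $\Psi_j$ by at least $\mu_vd_v$.

Let $D_j$ be the sum of these lower bounds. By (6),
$$\Psi_j(f_{S_j})\ge D_j+\Psi_{j-1}(f_{S_{j-1}})+f_{S_{j-1}}(\mathbf c(j,j)). \tag{7}$$

A nested pair with $\mu_v<j\le\lambda_i$ lies outside $S_{j-1}$, and it has $\mathbf g_u\le\mathbf c(j,j)$ by (3). Repeated use of (P3), together with nonnegativity, shows that the last term of (7) is at least the sum of $d_u$ over these pairs. Each nested pair occurs in this way for exactly $\mu_u$ values of $j$.

Summing (7) over $j=1,\dots,\Lambda$ therefore gives $\Psi_\Lambda(f_\emptyset)\ge\sum_u\mu_ud_u$. With (5), this proves (2) for the demands $d_u-\eta$. ∎

## Appendix B: Proof of Lemma 2

Condition all entropies on $F$, divide them by $n$, and pass to a subsequence on which they all converge. In Steps 1–3, $H$ and $I$ denote these limits. They satisfy the usual Shannon inequalities. The words "determines" and "independent" mean that the corresponding limit vanishes.

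**Step 1: Removing the side information.** Put $U_{k,a}=W_{A_{k,a}}$ and $Z_j=V_{4,L_j}$. Let $W^*$ collect all messages other than the $U_{k,a}$.

Fix $k\le3$ and $p\le L$. Given the $U_{k,a}$ with $\pi_k(a)\le p$, the variable $V_{k,p}$ determines their $p$ partner messages. Since $H(V_{k,p})\le p$, it is in turn determined by these $2p$ messages. Similarly, $Z_2$ determines the first filler message, and $Z_3$ determines both filler messages.

From now on, condition also on $W^*$. We then have three facts.

- The $3L$ variables $U_{k,a}$ are independent, each of entropy 1.
- $H(Z_1)\le L-N$, $\ H(Z_2)\le L-N+\theta$, and $H(Z_3)\le L$.
- If $B_{k,a}$ has gains $(\mathbf b,L_j)$, then $(U[\mathbf b],Z_j)$ determines $U_{k,a}$, where
$$U[\mathbf b]=\{U_{k',a^*}:\pi_{k'}(a^*)\le b_{k'}\}.$$

**Step 2: Masking.** Write $U_k=(U_{k,a})_a$, $C_a=U_{3,a}$ and $Z=Z_3$. A set of atoms used as a subscript denotes the corresponding collection of variables. We claim that, for all $\mathbf c$ and $j$,
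$$H(U[\mathbf c]\,|\,Z_j)=|\mathbf c|-|T(\mathbf c)|+H(C_{T(\mathbf c)}\,|\,Z_j,U_1,U_2). \tag{8}$$

Each $B_{k,a}$ hears fewer than $\pi_k(a)$ levels of subchannel $k$. Induction along order $k$ therefore shows that $Z$ and any two of $U_1,U_2,U_3$ determine the third. Since $H(Z)\le L$, any two families have conditional entropy $2L$ given $Z$. Their $2L$ members are thus mutually independent and jointly independent of $Z$.

Let $T_k=\{a:\pi_k(a)\le c_k\}$, let $T=T_1\cap T_2\cap T_3$, and put
$$D=(U_{1,T_1},U_{2,T_2}),\qquad E=C_{T_3\setminus T}.$$
The gains of the users $B_{3,a}$ show that $(Z,D)$ determines $C_T$. They also show that, given $(Z,U_2)$, the family $U_{1,T_1}$ determines $C_{T_1}$. Both families have conditional entropy $|T_1|$, so each determines the other under this conditioning. In the same way, $U_{2,T_2}$ and $C_{T_2}$ determine each other given $(Z,U_1)$.

Split $T_3\setminus T$ into $J_1=T_3\setminus T_1$ and $J_2=(T_3\cap T_1)\setminus T_2$. Then
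$$H(C_{J_2}|Z,D)\ge H(C_{J_2}|Z,U_1,C_{T_2})=|J_2|,$$
$$H(C_{J_1}|Z,D,C_{J_2})\ge H(C_{J_1}|Z,U_2,C_{T_1})=|J_1|.$$
Hence $(D,E)$ is independent of $Z$.

Let $D'$ be either $(D,E)$ or $(U_1,U_2)$. It contains $D$ and is independent of $Z$, so $I(D';Z|D)=0$. Since $(Z,D)$ determines $(C_T,Z_j)$, it follows that $H(C_T|Z_j,D')=H(C_T|Z_j,D)$. This entropy is therefore the same for both choices of $D'$. The chain rule applied to $U[\mathbf c]=(D,E,C_T)$ gives (8).

**Step 3: Recovering the graph.** In each row of the table, decodability gives
$$H(U[\mathbf c]\,|\,Z_j)=H(U[\mathbf c-\mathbf e_k]\,|\,Z_j).$$
Also, $T(\mathbf c-\mathbf e_k)=T(\mathbf c)\setminus\{a\}$. By (8),
$$H(C_a\,|\,C_{T(\mathbf c)\setminus\{a\}},Z_j,U_1,U_2)=0. \tag{9}$$

Condition on $Q=(Z_1,U_1,U_2)$, and write $C_1,\dots,C_N$ for the variables of the unprimed vertices. By (9) for row 1 and induction, $C_e$ is determined by $C_1,\dots,C_{\tau(e)}$. By row 3, $C_{s'}$ is determined by $C_s$. Consequently,
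$$N\ge H(C_1,\dots,C_N|Q)=H(U_3|Q)\ge L-H(Z_1)\ge N .$$
Thus $C_1,\dots,C_N$ are independent given $Q$. Moreover, $H(Z_1)=L-N$, so $H(Z_2|Q)\le H(Z_2|Z_1)\le\theta$.

Let $e$ be an arc with tail $v$. Rows 1 and 3 show that, given $Q$, the variable $C_{e'}$ is determined by $C_1,\dots,C_v$. Rows 2 and 3, with induction along order 2, show that it is also determined by $C_v,\dots,C_N$. Therefore
$$H(C_{e'}|C_v,Q)\le I(C_1,\dots,C_{v-1};C_{v+1},\dots,C_N\,|\,C_v,Q)=0 .$$
Using row 4, we conclude that
$$H(C_v|C_{\Gamma(v)},Z_2,Q)=0\ \text{ for all }v,\qquad H(C_1,\dots,C_N|Z_2,Q)\ge N-\theta. \tag{10}$$

**Step 4: Extracting an index code.** We return to ordinary entropies. For independent uniform $t$-bit strings $C=(C_1,\dots,C_N)$ and any random variable $Y$,
$$t\beta(G)\le I(C;Y)+\sum_vH(C_v|C_{\Gamma(v)},Y). \tag{11}$$
By quantization, it suffices to prove this for finite $Y$. Over many independent copies, the covering lemma [19] lets the sender describe a $Y$-sequence jointly typical with the messages, at any rate above $I(C;Y)$. It appends a random bin index of message $v$ at any rate above $H(C_v|C_{\Gamma(v)},Y)$. Joint typicality decoding then succeeds at every receiver with probability tending to one. In index coding, vanishing error and zero error give the same rates [17]. This proves (11).

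Suppose that $C$ and $Y$ are linear functions of uniform bits. The linear forms computable from both define a linear function $Y_0$ of $C$, of rank $I(C;Y)$, with $I(C;Y|Y_0)=0$. Broadcast $Y_0$ and, for each $v$, another $H(C_v|C_{\Gamma(v)},Y)$ suitable bits of $C_v$. This proves (11) with $\beta_2$ in place of $\beta$.

Finally, cut our messages $C_1,\dots,C_N$ to a common length $t=n-o(n)$, and take $Y=(Z_2,Q,W^*,F)$. By (10), the right side of (11) is at most $n\theta+o(n)$. Both assertions follow. ∎

## Appendix C: Proof of Lemma 3

Obtain $V_{k,p}$ by rounding the real and imaginary parts of the relay's inputs on subchannel $k$ down to multiples of $2^{-\lceil p/2\rceil}$. These variables are nested. The integer parts have bounded average second moment, hence entropy $O(n)$. The remaining digits take at most $p+1$ bits per symbol. This gives the bound on $H(V_{k,p})$.

Let $F$ collect the fractional parts of the real and imaginary parts of all the users' observations. It lies in a unit cube, so $h(F)\le0$. At each time, the downlink noises are independent of the messages, the past observations and the current relay input. The chain rule gives
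$$h(F|W)\ge2MKn\,h(z\bmod1),$$
where $z\sim\mathcal{CN}(0,1)$ is reduced coordinatewise. The density of $z\bmod 1$ is bounded. Hence $I(W;F)=O(MKn)$.

Since $|h'_{u,k}|^2\le2^{m_{u,k}}$, each entry of $y_{u,k}-h'_{u,k}V_{k,m_{u,k}}$ has second moment bounded by an absolute constant. The integer parts of user $u$'s observations therefore have conditional entropy $O(Kn)$ given $V_{\mathbf m_u}$. Together with $F$, they determine those observations. Fano's inequality gives the last bound. ∎

## Appendix D: Proof of Lemma 4

A user of deterministic gain at least $\nu_j\ge1$ has squared Gaussian gain at least $2^{\nu_j-1}$.

*Downlink.* Superpose Gaussian codewords, giving band $j$ power $2^{-\nu_{j-1}}/r$. Decode in increasing order of $j$. At every user of gain at least $\nu_j$, band $j$ has signal-to-interference-plus-noise ratio at least
$$\frac{2^{-\nu_{j-1}}/r}{2^{1-\nu_j}+2^{-\nu_j}}=\frac{2^{\nu_j-\nu_{j-1}}}{3r}.$$

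*Uplink.* Let $Q_j$ be the largest prime not exceeding $2^{(\nu_j-\nu_{j-1})/2}$, or 1 if there is none. By Bertrand's postulate,
$$\log Q_j\ge\tfrac12(\nu_j-\nu_{j-1})-1 .$$
In each real dimension, a user of gain $\nu_j$ sends an integer with $j$ digits in the mixed radix $Q_1,\dots,Q_j$. It centers this integer and inverts its channel coefficient. The received power is at most $2^{\nu_j-1}$, so the power constraint holds. Users of gain zero remain silent.

The relay undoes the centering and rounds. It obtains the sum of the integers plus a rounded Gaussian noise $E$. The $j$th digit of the result equals, modulo $Q_j$, the sum of the users' $j$th digits plus a carry $e_j$. This carry depends only on $E$ and the lower digits. Given $E$, it takes at most $2M+1$ values, so
$$H(e_j)\le H(E)+\log(2M+1).$$

Add independent uniform dithers, known to the relay, to all digits modulo their radices. The sequence $e_j$ is then i.i.d. and independent of the inputs to band $j$. For $Q_j>1$, this band is an additive-noise adder channel over $\mathbb F_{Q_j}$. A common linear code lets the relay decode the sum of the messages at any rate below $\log Q_j-H(e_j)$ per real dimension [18]. The loss depends only on $M$. Finally, fix a choice of dithers whose error probability is no larger than the average. ∎
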